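\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\coNP}{\mathrm{coNP}}

\title{On A Posteriori Verification of Big-$M$ Reformulations:\\ A Short Proof of Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bilevel linear programs are often solved through mixed-integer models that contain big-$M$ parameters. Ketkov and Prokopyev proved that deciding whether an optimal solution of such a model is bilevel optimal is $\coNP$-complete, even with one common big-$M$. We give a short proof by reduction from maximum cut. In our instance, two multipliers sum to $2$ and the big-$M$ equals $1$, which forces the objective of the model to vanish identically. The same instance yields their extensions to min-max problems and to duality-based models, as well as the hardness of verifying bilevel correctness. All of these results are obtained in the strong sense.
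\end{abstract}

\section{Introduction}

In \emph{bilevel optimization}, a leader commits to a decision and a follower responds optimally. When all objectives and constraints are linear, and ties are resolved in the leader's favor, one obtains an optimistic \emph{bilevel linear program}:
\[
[\textbf{BLP}]:\quad \min_{x,y}\Big\{a^\top x+d^\top y:\ Hx+Gy\le h,\ \ y\in\argmin_{y'}\{g^\top y':\ Lx+Fy'\le f\}\Big\}.
\]
The data are rational, with $n_l$ leader variables and $m_f$ follower constraints. An instance with $G=0$ and $d=-g$ is a \emph{min-max} problem. Even this class is strongly NP-hard \cite{HJS}.

By the Karush--Kuhn--Tucker (KKT) conditions, a pair $(x,y)$ is feasible for [\textbf{BLP}] exactly when there are slacks $s$ and multipliers $\lambda$ with $s^\top\lambda=0$ and
\begin{equation}\label{feas}
Hx+Gy\le h,\qquad s=f-Lx-Fy\ge0,\qquad \lambda\in P:=\{\lambda\ge0:\ g+F^\top\lambda=0\}.
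\end{equation}
Modeling complementarity with parameters $M^p,M^d>0$, as in \cite{FM}, gives the mixed-integer linear program (MILP)
\begin{equation}\label{milp}
\min\big\{a^\top x+d^\top y:\ \eqref{feas},\ \ \lambda\le M^du,\ \ s\le M^p(\one-u),\ \ u\in\{0,1\}^{m_f}\big\}.
\end{equation}

Every feasible solution of \eqref{milp} is bilevel feasible, but small parameters may exclude the optimum, and tuning them by trial and error can fail \cite{PM}. Buchheim \cite{B} computes large parameters that retain an optimal solution in polynomial time. Kleinert et al.\ \cite{KLPS} show that testing a proposed dual bound in advance is hard. Ketkov and Prokopyev \cite{KP} ask what can be tested once an optimal solution of \eqref{milp} is known:
\begin{itemize}
\item[\textbf{Q1.}] Is this solution optimal for [\textbf{BLP}]?
\item[\textbf{Q2.}] Is $(M^p,M^d)$ \emph{bilevel correct}, that is, does \eqref{milp} retain every optimal solution of [\textbf{BLP}]?
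\end{itemize}

Their main theorem states that \textbf{Q1} is $\coNP$-complete even for $M^p=M^d$ \cite[Theorem~1]{KP}. The proof encodes a 0--1 program by a rescaled form of the coupling constraints of Audet et al.\ \cite{AHJS}, and then solves the MILP by eliminating variables. A second reduction treats min-max problems \cite[Theorem~3]{KP}. It uses an exact penalty, calibrated by determinant bounds on the vertices of a polytope.

We prove both theorems at once, without enforcing integrality and hence without coupling constraints or penalties. Our follower minimizes an absolute value. The bound $M^d=1$ makes \emph{both} inequalities that model this absolute value tight, so the MILP always reports the value zero. Whether the leader can force a nonzero value in the bilevel problem is the maximum cut problem. This one instance gives the following:
\begin{itemize}
\item Theorems 1 and 3 of \cite{KP} are contained in our Theorem~\ref{t1}. For continuous min-max problems, we also get strong hardness and hardness of approximate verification, which are not obtained in \cite{KP}.
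\item Theorems 2 and 4 of \cite{KP}, on duality-based models, follow in a few lines (Theorems \ref{t2} and \ref{t3}).
\item Theorem 6 and Corollary 4 of \cite{KP}, on \textbf{Q2}, follow as well, now in the strong sense (Theorem~\ref{t5} and Corollary~\ref{c3}).
\end{itemize}
The remaining Theorem 5 of \cite{KP} needs a different instance, which we include for completeness (Theorem~\ref{t4}).

Several ingredients come from earlier work. Playing a stationarity equation against $M^d$ is an idea of \cite{KP}. Our follower is a two-sided variant of the one in their Theorem~6, which computes a truncated $\ell_1$-norm in a reduction from the partition problem, with a zero leader objective. The hardness of norm maximization and its link to maximum cut are classical \cite{MS,R}. Fixing a complementarity pattern to obtain a linear program is standard; compare \cite{B} and \cite[Theorem~3.1]{BD}. Our proofs rely only on basic linear programming (LP) theory \cite{S} and the NP-completeness of maximum cut.

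Section~\ref{s2} contains the entire proof of the main theorem. Sections \ref{s3} and \ref{s4} treat the duality-based models, Section~\ref{s5} turns to \textbf{Q2}, and Section~\ref{s6} concludes.

\medskip\noindent\textbf{Notation.} We write $\one$ for a vector of ones and $\|\cdot\|_1$ for the $\ell_1$-norm. Vector inequalities are componentwise.

\section{The KKT-based reformulation}\label{s2}

We keep the standing assumption and the decision problem of \cite{KP}.
\begin{itemize}
\item[\textbf{A1.}] The set $H_x:=\{x:\ Hx+Gy\le h,\ Lx+Fy\le f\text{ for some }y\}$ is nonempty and bounded, and the follower has a finite optimum at each of its points.
\item[] [\textbf{BLP-D}]: The input is an instance of [\textbf{BLP}], rationals $M^p,M^d>0$, and a pair $(\tilde x,\tilde y)$ that is promised to be part of an optimal solution of \eqref{milp}. Is this pair optimal for [\textbf{BLP}]?
\end{itemize}
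We reduce from the complement of the unweighted maximum cut problem, which is $\coNP$-complete \cite{GJS}:
\begin{itemize}
\item[] [\textbf{MC-D}]: The input is a graph with $n$ nodes and $m$ edges, and an integer $1\le k\le m$. Is the largest number $\mu$ of edges in a cut at most $k$?
\end{itemize}
Define the $m\times n$ matrix $B$ by $(Bx)_e=x_i-x_j$ for each edge $e=\{i,j\}$, $i<j$. The function $\|Bx\|_1$ is convex and, at a binary $x$, counts the edges of the corresponding cut. Hence
\begin{equation}\label{cut}
\max_{x\in[0,1]^n}\|Bx\|_1=\max_{x\in\{0,1\}^n}\|Bx\|_1=\mu.
\end{equation}

\begin{theorem}\label{t1}
Problem {\upshape[\textbf{BLP-D}]} is strongly $\coNP$-complete, even for min-max instances with $M^p=M^d=1$ whose only leader constraints are $0\le x\le\one$.
\end{theorem}

\begin{proof}
\emph{Membership.} For $u\in\{0,1\}^{m_f}$, minimize $a^\top x+d^\top y$ subject to \eqref{feas}, with $\lambda_j=0$ if $u_j=0$ and $s_j=0$ if $u_j=1$. Together, these LPs describe exactly the bilevel-feasible pairs. A certificate for ``no'' is therefore a vector $u$ whose LP has value below $a^\top\tilde x+d^\top\tilde y$.

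\emph{Hardness.} Given an instance of [\textbf{MC-D}], let the leader choose $x\in[0,1]^n$ to minimize $-2z$, where the follower chooses $(y,z)\in\mathbb{R}^m\times\mathbb{R}$ to solve
\begin{equation}\label{inst}
\min_{y,z}\big\{2z:\ -y\le Bx\le y,\ \ -z\le\one^\top y-k\le z\big\}.
\end{equation}
The follower can give $\one^\top y$ any value in $[\|Bx\|_1,\infty)$ and picks the one closest to $k$. Thus its optimal response has
\begin{equation}\label{val}
z=\max\{0,\ \|Bx\|_1-k\},
\end{equation}
and \textbf{A1} holds. By \eqref{cut}, the bilevel optimal value is $0$ if and only if $\mu\le k$.

Now consider the MILP with $M^p=M^d=1$. Let $p,q$ be the multipliers of the upper and lower bounds on $Bx$, and let $\alpha,\beta$ be those of the upper and lower bounds on $\one^\top y-k$. Stationarity reads
\begin{equation}\label{stat}
\alpha+\beta=2,\qquad p+q=(\alpha-\beta)\one.
\end{equation}
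Since $\alpha,\beta\le1$, we have $\alpha=\beta=1$. Both constraints on $z$ are therefore tight, so $z=0$. Hence \emph{every feasible solution of the MILP is optimal, with value $0$}.

To exhibit one, take $x=0$, $z=0$, and a binary vector $y$ with $k$ ones. Set $p=q=0$ and $\alpha=\beta=1$, and let $u_j=1$ exactly for the two constraints on $z$. Then \eqref{stat} holds, these two constraints are tight, and every other slack is $0$ or $1$, as required. This solution is bilevel optimal if and only if $\mu\le k$. All numbers in the reduction are integers of absolute value at most $\max\{2,m\}$, so the hardness is strong.
\end{proof}

\begin{remark}\label{r1}
The proof works for every $M^p\ge1$. Bilevel-feasible points have $y\ge0$, $\one^\top y=\max\{k,\|Bx\|_1\}\le m$ and $z\le m$, so their slacks are at most $2m$. Thus the problem stays hard with the valid primal bound $M^p=2m$, when only $M^d$ is in doubt.
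\end{remark}

\begin{remark}
As in \cite[Remark~1]{KP}, the same solution can be kept optimal while the big-$M$ is increased. Given $\kappa\ge1$, replace the two constraints on $z$ by $(\one^\top y-k-z)/\kappa\le0$ and $-2z\le0$. Then \eqref{val} is unchanged, and stationarity in $z$ becomes $\alpha/\kappa+2\beta=2$. For all $M^p=M^d\in[1,\kappa]$, this forces $\beta>0$ and so $z=0$. The point $(x,y,z)$ above remains feasible, with $\beta=1$ and all other multipliers zero.
\end{remark}

Let $v^*$ and $v^{\max}$ be the smallest and largest leader objective values over the bilevel-feasible points. As in \cite{KP}, call a solution of value $v$ \emph{$\varepsilon$-approximate} if $v-v^*\le\varepsilon(v^{\max}-v^*)$.

\begin{corollary}\label{c1}
Fix $\varepsilon\in(0,1)$. In the setting of Theorem~\ref{t1}, deciding whether the given solution is $\varepsilon$-approximate is strongly $\coNP$-hard.
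\end{corollary}

\begin{proof}
Our instance has $v=v^{\max}=0$, so the inequality holds exactly when $v^*=0$.
\end{proof}

\section{The strong-duality reformulation}\label{s3}

Let [\textbf{BLP}$'$] denote [\textbf{BLP}] with the restriction $x\in\{0,1\}^{n_l}$. Here one may replace complementarity by equality of the primal and dual objectives \cite{ZBZP}. Each product $x_i\lambda_j$ is then represented by a variable $w_{ij}$ with
\[
0\le w_{ij}\le\lambda_j,\qquad \lambda_j-M_j(1-x_i)\le w_{ij}\le M_jx_i.
\]
For binary $x_i$, these inequalities say precisely that $w_{ij}=x_i\lambda_j$ and $0\le\lambda_j\le M_j$. With $M=(M_j)_j$, the resulting MILP is thus equivalent to
\begin{equation}\label{sd}
\min\big\{a^\top x+d^\top y:\ \eqref{feas},\ \ x\in\{0,1\}^{n_l},\ \ \lambda\le M,\ \ g^\top y=(Lx-f)^\top\lambda\big\}.
\end{equation}
Define [\textbf{BLP-D}$'$] like [\textbf{BLP-D}], using [\textbf{BLP}$'$] and \eqref{sd}. We need one observation about the follower \eqref{inst}, which is immediate from \eqref{stat}:
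\begin{itemize}
\item[$(*)$] The only point of $P$ with all entries at most $1$ is $(p,q,\alpha,\beta)=(0,0,1,1)$. At this point, the dual objective $(p-q)^\top Bx-k(\alpha-\beta)$ is zero for every $x$.
\end{itemize}

\begin{theorem}\label{t2}
Problem {\upshape[\textbf{BLP-D}$'$]} is strongly $\coNP$-complete, even for min-max instances with $M=\one$.
\end{theorem}

\begin{proof}
For membership, add a binary $x$ to the certificate of Theorem~\ref{t1} and fix it in the LP. For hardness, use the same instance with binary $x$. By \eqref{cut}, its optimal value is unchanged. By $(*)$, the last equation of \eqref{sd} reads $2z=0$. The point exhibited in Theorem~\ref{t1} is thus optimal for \eqref{sd}, and it is bilevel optimal if and only if $\mu\le k$.
\end{proof}

\section{The dualized min-max case}\label{s4}

For min-max instances of [\textbf{BLP}$'$], one can drop the follower's variables and keep only its dual. As in \cite{KP}, assume that $X_b:=\{x\in\{0,1\}^{n_l}:Hx\le h\}$ is nonempty and that the follower has a finite optimum at each of its points. The same linearization gives an MILP equivalent to
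\begin{equation}\label{mm}
\min\big\{a^\top x-(Lx-f)^\top\lambda:\ x\in X_b,\ \ \lambda\in P,\ \ \lambda\le M\big\}.
\end{equation}
Problem [\textbf{MM-D}$'$] asks whether a decision $\tilde x$, promised to be optimal for \eqref{mm}, is optimal for [\textbf{BLP}$'$].

\begin{theorem}\label{t3}
Problem {\upshape[\textbf{MM-D}$'$]} is strongly $\coNP$-complete, even for $M=\one$.
\end{theorem}

\begin{proof}
One LP gives the bilevel value of $\tilde x$, and the certificate of Theorem~\ref{t2} then proves membership. On the instance of Theorem~\ref{t2}, observation $(*)$ shows that every binary $x$ is feasible for \eqref{mm} with value $0$. So $\tilde x=0$ satisfies the promise. By \eqref{cut} and \eqref{val}, it is bilevel optimal if and only if $\mu\le k$.
\end{proof}

We again have $v=v^{\max}=0$, so the proof of Corollary~\ref{c1} also gives the following.

\begin{corollary}
Corollary~\ref{c1} holds in the settings of Theorems \ref{t2} and \ref{t3}.
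\end{corollary}

\section{Global verification of the big-$M$ parameters}\label{s5}

In this section, the input is an instance of [\textbf{BLP}], the parameters $M^p,M^d$, and an optimal solution of \eqref{milp}. We consider the two criteria of \cite{KLPS}, in the a posteriori form of \cite{KP}.

\subsection{Bounds on dual vertices}

Given also an index $j$, problem [\textbf{GVP-D}] asks whether $\lambda_j\le M^d$ at every vertex of $P$.

\begin{theorem}\label{t4}
Problem {\upshape[\textbf{GVP-D}]} is strongly $\coNP$-complete.
\end{theorem}

\begin{proof}
A violating vertex is a certificate for ``no'': it has polynomial size and is recognized by a feasibility check and a rank test. For hardness, choose $F$ and $g$ so that
\[
P=\big\{(\xi,\xi',r,r',\tau)\ge0:\ \xi+\xi'=\one,\ \ r-r'=B\xi,\ \ \tau=\one^\top(r+r')\big\}.
\]
At a vertex, $\min\{r_e,r'_e\}=0$ for each edge $e$, since otherwise $(r_e,r'_e,\tau)$ could move in both directions $\pm(1,1,2)$. Hence $\tau=\|B\xi\|_1$ at every vertex. Each binary $\xi$ defines a nonempty face, which contains a vertex because $P$ contains no line. By \eqref{cut}, the largest $\tau$ at a vertex is $\mu$.

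We embed $P$ as in \cite[Theorem~5]{KP}. The leader has objective $0$ and the constraint $x=0$, and the follower solves $\min\{g^\top y:Fy\le0\}$. This LP and its dual are feasible, so \textbf{A1} holds. Let $M^p=M^d=k$. Take $x=0$, $y=0$, $u=\one$, and the point of $P$ with $\xi'=\one$ and all other entries zero. This solution of \eqref{milp} is feasible, hence optimal. With $j$ the index of $\tau$, the answer is ``yes'' if and only if $\mu\le k$.
\end{proof}

\subsection{Bounds on optimal dual solutions}

Problem [\textbf{GVP-D}$'$] asks whether, for each $x\in H_x$, the dual problem $\max\{(Lx-f)^\top\lambda:\lambda\in P\}$ has an optimal solution with $\lambda\le M^d\one$.

\begin{theorem}\label{t5}
Problem {\upshape[\textbf{GVP-D}$'$]} is strongly $\coNP$-complete, even for min-max instances with $M^p=M^d=1$.
\end{theorem}

\begin{proof}
By LP duality, the dual problem with the added bound $\lambda\le M^d\one$ has value
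\[
\varphi(x):=\inf_{y,t}\big\{g^\top y+M^d\one^\top t:\ Lx+Fy-t\le f,\ t\ge0\big\},
\]
which is $-\infty$ if the bound makes the dual infeasible. By \textbf{A1}, the unrestricted dual has an optimal vertex for each $x\in H_x$. So the answer is ``no'' exactly when $\varphi(x)<(Lx-f)^\top\bar\lambda$ for some $x\in H_x$ and some vertex $\bar\lambda$ of $P$. Given $\bar\lambda$, one LP decides whether such an $x$ exists. This proves membership.

For hardness, use the instance and the MILP solution of Theorem~\ref{t1}. By $(*)$ and strong duality, the answer is ``yes'' exactly when the follower's optimal value is $0$ throughout $[0,1]^n$. By \eqref{cut} and \eqref{val}, this means $\mu\le k$.
\end{proof}

\begin{corollary}\label{c3}
Deciding whether $(M^p,M^d)$ is bilevel correct is strongly $\coNP$-hard, even for min-max instances given together with an optimal solution of \eqref{milp}.
\end{corollary}

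\begin{proof}
Use the instance and the solution of Theorem~\ref{t1} with $(M^p,M^d)=(2m,1)$. If $\mu\le k$, every bilevel-feasible point has $z=0$, so both constraints on $z$ are tight. By Remark~\ref{r1}, the multipliers and the vector $u$ from Theorem~\ref{t1} extend it to a feasible solution of \eqref{milp}. If $\mu>k$, every bilevel-optimal point has $z>0$ and is cut off.
\end{proof}

\section{Conclusion}\label{s6}

The hardness of a posteriori verification can be read off from the equation $\alpha+\beta=2$. Under the bound $1$, the follower's dual polyhedron shrinks to a single point, and each of the three big-$M$ models has objective value zero on its whole feasible set. An optimal solution of the model is then trivial to write down, while confirming that zero is the true optimal value amounts to bounding the maximum cut of a graph.

\end{document}
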